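# A Short Convergence Proof for Sequential Sample Average Majorization–Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Sample Average Majorization–Minimization (`SAM2`) minimizes an intractable expectation by repeatedly minimizing a mini-batch average of majorizers. Fort, Forbes and Nguyen established its almost-sure convergence by combining a uniform strong law of large numbers for double arrays with a perturbation theorem for iterated maps. We give a short, self-contained proof that uses neither. A one-sided tail bound shows that every cluster point of the transitions of the algorithm is an exact majorization–minimization step. Such a step can keep the objective constant only at a fixed point, so every level that the objective crosses upwards infinitely often is the value of a fixed point. The proof yields the original theorem in full. It does not need the majorizers to have unique minimizers, and it allows the batch sizes to grow more slowly.

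## 1 Introduction

Many estimation procedures require the minimization, over a parameter set $\mathbb T$, of a function $\mathsf F$ that can be accessed only through data. The Majorization–Minimization (MM) principle replaces $\mathsf F$ with an upper bound that is exact at the current iterate, and minimizes that bound (Lange, 2016). When the bound is itself an expectation, it can be estimated from a fresh mini-batch at each iteration. This is the `SAM2` algorithm of Fort et al. (2024). Their main result, Theorem 9, describes its almost-sure limiting behavior without convexity or smoothness. Our references to that paper are to the preprint dated June 10, 2024.

**Stochastic MM algorithms.** Other analyses rely on additional structure, such as strongly convex surrogates (Mairal, 2013) or a proximal term (Cui & Pang, 2022). More recently, Tran et al. (2026) treat smooth surrogates of exponential family form by stochastic approximation, and Buser et al. (2026) obtain stationarity with high probability for a Monte Carlo MM method whose surrogate errors are summable. These results do not cover the setting considered here.

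**The existing proof.** The only proof of Theorem 9 that we know of is the original one, which has three parts.

1. A uniform strong law for double arrays is derived from Burkholder's inequality and a stochastic equicontinuity argument (their Theorem 13, Proposition 14 and Lemma 15).
2. The exact MM map is shown to be continuous, and errors in the surrogate are converted into errors in the objective (their Propositions 7 and 12 and Lemma 16).
3. A six-step argument, adapted from Fort & Moulines (2003, Proposition 9), traps the objective values in shrinking neighborhoods of the values at fixed points (their Theorem 5).

**Current work and contributions.** We pass to the limit at the outset, and study the cluster points of the triples formed by an iterate, the chosen majorizer and the next iterate. It then suffices to exclude non-minimizers one neighborhood at a time, which replaces the first part. The second part disappears, because we never compare the iterates with an exact MM map. The third part reduces to one chain of inequalities, evaluated at the upcrossings of a level. Beyond elementary topology, we use only dominated convergence, Markov's inequality and the first Borel–Cantelli lemma.

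The individual ideas are classical, and our contribution is their combination. Excluding a point by taking a supremum over a small neighborhood is the device of Wald (1949). Lemma 1 is a known estimate, of the type found in Baum & Katz (1965), and we prove it by the truncation method of Fuk & Nagaev (1971). Gut (1985) gives finer results on complete convergence along subsequences. Joint limits of consecutive iterates underlie the convergence theorem of Zangwill (1969), and level crossings have been used to analyze non-monotone algorithms since at least Nurminskii (1972). Viewing the objective as a partial minimum of the surrogate is familiar from Neal & Hinton (1998).

Section 2 recalls the algorithm, Section 3 states the results, and Section 4 contains all the proofs.

**Notations.** We write $a\wedge b:=\min(a,b)$ and $a^+:=\max(a,0)$. A cluster point of a sequence is the limit of one of its subsequences. A sequence converges to a set when its distance to that set tends to zero.

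## 2 The SAM2 algorithm

Let $\mathbb T\subset\mathbb R^d$ and $\mathbb U\subset\mathbb R^{d'}$ be nonempty compact sets. The objective is $\mathsf F:\mathbb T\to\mathbb R$, and the majorizers are given by $\mathsf G:\mathbb T\times\mathbb U\to\mathbb R$.

**A1.** We have $\mathsf F\le\mathsf G(\cdot;\upsilon)$ for every $\upsilon\in\mathbb U$, and the set $\mathbb U[\theta]:=\{\upsilon\in\mathbb U:\mathsf G(\theta;\upsilon)=\mathsf F(\theta)\}$ is nonempty for every $\theta\in\mathbb T$.

The majorizers are expectations, and they are observed through batches of deterministic sizes $N_t\ge1$.

**A2.** (a) $\mathsf G(\theta;\upsilon)=\mathbb E[\mathsf g(\theta,X;\upsilon)]$, where $X$ is a random element of a measurable space $\mathbb X$ and $\mathsf g:\mathbb T\times\mathbb X\times\mathbb U\to\mathbb R$ is measurable.

(b) The data $\{X^{t,i},\,t\ge1,\,1\le i\le N_t\}$ are independent copies of $X$.

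**Algorithm 1** (`SAM2`; Fort et al., 2024). Start from $\theta^0\in\mathbb T$. For $t=0,1,\dots$, pick $\upsilon^t\in\mathbb U[\theta^t]$, and then pick

$$
\theta^{t+1}\in\operatorname*{Argmin}_{\theta\in\mathbb T}\ \frac1{N_{t+1}}\sum_{i=1}^{N_{t+1}}\mathsf g(\theta,X^{t+1,i};\upsilon^t).\tag{1}
$$

No rule is imposed on either choice. The null set that we discard below depends only on the data, so the choices need not even be measurable.

## 3 Asymptotic convergence analysis of SAM2

The analysis has a probabilistic step, Proposition 2, followed by a deterministic step that gives Theorem 3. Both use the following regularity condition.

**A3.** Each function $(\theta,\upsilon)\mapsto\mathsf g(\theta,x;\upsilon)$, $x\in\mathbb X$, is continuous. For some $p>1$, the envelope $\Gamma(x):=\sup_{(\theta,\upsilon)\in\mathbb T\times\mathbb U}|\mathsf g(\theta,x;\upsilon)|$ satisfies $\mathbb E[\Gamma(X)^p]<\infty$.

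Under A2 and A3, the minimum in (1) is attained, and $\mathsf G$ is continuous by dominated convergence. We can therefore define

$$
\mathsf M(\upsilon):=\min_{\theta\in\mathbb T}\mathsf G(\theta;\upsilon),\qquad
\mathcal L^+:=\{\theta\in\mathbb T:\ \mathsf G(\theta;\upsilon)=\mathsf M(\upsilon)\text{ for some }\upsilon\in\mathbb U[\theta]\}.
$$

Thus $\mathcal L^+$ consists of the points at which an exact MM step can stay put.

We need just one tail estimate, which is proved in Section 4.1.

**Lemma 1.** *Let $Z,Z_1,Z_2,\dots$ be i.i.d. real random variables with $\mathbb E[Z]<0$ and $\mathbb E[|Z|^p]<\infty$, where $p>1$. There is a constant $C$ such that $\mathbb P(Z_1+\dots+Z_n\ge0)\le Cn^{1-p}$ for all $n\ge1$.*

This bound dictates the condition on the batch sizes.

**A4.** With $p$ as in A3, $\sum_{t\ge1}N_t^{1-p}<\infty$.

The next result says that the sampling error vanishes at cluster points. Its proof is in Section 4.2.

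**Proposition 2.** *Assume A2, A3 and A4. With probability one, for any sequences $\{\theta^t\}$ in $\mathbb T$ and $\{\upsilon^t\}$ in $\mathbb U$ that satisfy (1), every cluster point $(\tau,\upsilon)$ of $\{(\theta^{t+1},\upsilon^t),t\ge0\}$ satisfies $\mathsf G(\tau;\upsilon)=\mathsf M(\upsilon)$.*

The convergence theorem is deduced from it in Section 4.3.

**Theorem 3.** *Assume A2, A3 and A4, and let $\{(\theta^t,\upsilon^t),t\ge0\}$ be generated by Algorithm 1. With probability one:*

*i) $\lim_t\{\mathsf G(\theta^{t+1};\upsilon^t)-\mathsf M(\upsilon^t)\}=0$.*

*If A1 also holds, then with probability one:*

*ii) The interval $[\liminf_t\mathsf F(\theta^t),\,\limsup_t\mathsf F(\theta^t)]$ is contained in $\mathsf F(\mathcal L^+)$. In particular, $\{\mathsf F(\theta^t),t\ge0\}$ converges to a connected component of $\mathsf F(\mathcal L^+)$.*

*iii) If the interior of $\mathsf F(\mathcal L^+)$ is empty, then $\mathsf F^\star:=\lim_t\mathsf F(\theta^t)$ exists, and $\{\theta^t,t\ge0\}$ converges to $\{\theta\in\mathcal L^+:\mathsf F(\theta)=\mathsf F^\star\}$.*

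As in the original result, $\mathsf F^\star$ may depend on the path and need not be the global minimum.

**Relation to the original statement.** Theorem 3 contains Theorem 9 of Fort et al. (2024). Our A1, A2 and A3 are their A1, A2 and A3-a, and they also take $\mathbb T$ and $\mathbb U$ compact. Their remaining hypotheses compare with ours as follows.

- Their A3-b requires $\mathsf G(\cdot;\upsilon)$ to have a unique minimizer $\mathsf T(\upsilon)$. In that case $\mathsf M(\upsilon)=\mathsf G(\mathsf T(\upsilon);\upsilon)$ and $\mathcal L^+=\{\theta:\mathsf T(\upsilon)=\theta\text{ for some }\upsilon\in\mathbb U[\theta]\}$, so Items i–iii give exactly their three conclusions. We do not use uniqueness.
- Their A3-c is the continuity of $\mathsf F$. It follows from the other assumptions (see Section 4.3).
- Their A4 is $\sum_tN_t^{-((p-1)\wedge(p/2))}<\infty$. It implies our A4, and is strictly stronger when $p>2$. For such $p$ and $N_t=\lceil t^\alpha\rceil$, the requirement $\alpha>2/p$ is relaxed to $\alpha>1/(p-1)$.

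## 4 Proofs and technical results

### 4.1 Proof of Lemma 1

Rescale so that $\mathbb E[Z]=-2$, and set $s:=(p-1)\wedge1$. For real $z$, convexity gives $e^z-1\le ze^z$, and $|e^z-1|=e^{z^+}(1-e^{-|z|})\le e^{z^+}(1\wedge|z|)\le e^{z^+}|z|^s$. Hence

$$
e^z\le1+z+z(e^z-1)\le1+z+|z|^{1+s}e^{z^+}.\tag{2}
$$

For $n\ge2$, put

$$
\delta:=\frac{s}{2p},\qquad\lambda:=\frac{p\ln n}{n},\qquad Y_i:=Z_i\wedge(\delta n).
$$

Then $Y_i\le Z_i$, $|Y_i|\le|Z_i|$ and $e^{(\lambda Y_i)^+}\le n^{s/2}$. Since $\lambda^sn^{s/2}=(p\ln n)^sn^{-s/2}\to0$, inequality (2) gives, for all large $n$,

$$
\mathbb E[e^{\lambda Y_i}]\le1-2\lambda+\lambda^{1+s}n^{s/2}\,\mathbb E[|Z|^{1+s}]\le1-\lambda\le e^{-\lambda}.
$$

Either some $Z_i$ with $i\le n$ exceeds $\delta n$, or $Y_i=Z_i$ for all $i\le n$. By Markov's inequality and independence, it follows that for all large $n$,

$$
\mathbb P\Big(\sum_{i=1}^nZ_i\ge0\Big)\le n\,\mathbb P(Z>\delta n)+\mathbb E[e^{\lambda Y_1}]^n\le\delta^{-p}\,\mathbb E[|Z|^p]\,n^{1-p}+n^{-p}.
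$$

The finitely many remaining values of $n$ are absorbed into $C$. $\square$

### 4.2 Proof of Proposition 2

Call $(\tau,\upsilon)\in\mathbb T\times\mathbb U$ *bad* if $\mathsf G(\tau;\upsilon)>\mathsf M(\upsilon)$. Fix a bad point, and choose $\sigma\in\mathbb T$ with $\mathsf G(\sigma;\upsilon)<\mathsf G(\tau;\upsilon)$. Let $B_r$ be the open ball of $\mathbb T\times\mathbb U$ with center $(\tau,\upsilon)$ and radius $r$, and set

$$
\varphi_r(x):=\sup_{(\tau',\upsilon')\in B_r}\big\{\mathsf g(\sigma,x;\upsilon')-\mathsf g(\tau',x;\upsilon')\big\}.
$$

By continuity, the supremum can be taken over a countable dense subset of $B_r$, so $\varphi_r$ is measurable. Moreover $|\varphi_r|\le2\Gamma$, and $\varphi_r(x)\to\mathsf g(\sigma,x;\upsilon)-\mathsf g(\tau,x;\upsilon)$ as $r\downarrow0$. By dominated convergence, we can fix $r>0$ such that $\mathbb E[\varphi_r(X)]<0$.

Whenever $(\theta^{t+1},\upsilon^t)\in B_r$, comparing $\theta^{t+1}$ with $\sigma$ in (1) gives

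$$
\sum_{i=1}^{N_{t+1}}\varphi_r(X^{t+1,i})\ \ge\ \sum_{i=1}^{N_{t+1}}\big\{\mathsf g(\sigma,X^{t+1,i};\upsilon^t)-\mathsf g(\theta^{t+1},X^{t+1,i};\upsilon^t)\big\}\ \ge\ 0.
$$

The left-hand side depends only on the data. By Lemma 1, it is nonnegative with probability at most $CN_{t+1}^{1-p}$, which is summable by A4. By the Borel–Cantelli lemma, the sequence almost surely visits $B_r$ only finitely often, and so has no cluster point in this open set.

Every bad point lies in such a ball. Since $\mathbb T\times\mathbb U$ has a countable base, countably many of these balls cover the bad points. Discarding the corresponding null sets proves the result. $\square$

### 4.3 Proof of Theorem 3

The function $\mathsf G$ is uniformly continuous on the compact set $\mathbb T\times\mathbb U$, so its partial minimum $\mathsf M$ is continuous. Under A1 we have $\mathsf F=\min_{\upsilon\in\mathbb U}\mathsf G(\cdot;\upsilon)$, so $\mathsf F$ is continuous for the same reason.

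Fix an outcome in the event of Proposition 2. Let $\mathcal C$ be the set of cluster points of

$$
\{(\theta^t,\upsilon^t,\theta^{t+1}),\ t\ge0\}
$$

in the compact set $\mathbb T\times\mathbb U\times\mathbb T$. The set $\mathcal C$ is compact, and every subsequence has a further subsequence converging to a point of $\mathcal C$.

**Proof of Item i.** By Proposition 2, the continuous function $(\theta,\upsilon,\tau)\mapsto\mathsf G(\tau;\upsilon)-\mathsf M(\upsilon)$ vanishes on $\mathcal C$. It therefore tends to zero along the sequence.

**Proof of Item ii.** Let $(\theta,\upsilon,\tau)\in\mathcal C$. Passing to the limit in $\mathsf G(\theta^t;\upsilon^t)=\mathsf F(\theta^t)$ shows that $\upsilon\in\mathbb U[\theta]$. By A1 and Proposition 2,

$$
\mathsf F(\tau)\le\mathsf G(\tau;\upsilon)=\mathsf M(\upsilon)\le\mathsf G(\theta;\upsilon)=\mathsf F(\theta).\tag{3}
$$

If $\mathsf F(\tau)=\mathsf F(\theta)$, then all the terms of (3) are equal, and so $\theta\in\mathcal L^+$. Hence the set

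$$
\mathcal K:=\{\theta:\ (\theta,\upsilon,\tau)\in\mathcal C\text{ and }\mathsf F(\tau)=\mathsf F(\theta)\text{ for some }\upsilon,\tau\}
$$

is contained in $\mathcal L^+$. It is compact, being the projection of a closed subset of $\mathcal C$. Set $a:=\liminf_t\mathsf F(\theta^t)$ and $b:=\limsup_t\mathsf F(\theta^t)$.

- Suppose that $a=b$. Then $\mathsf F(\theta)=\mathsf F(\tau)=a$ at every point of $\mathcal C$. So $\mathcal K$ is the set of all cluster points of $\{\theta^t\}$, and $\mathsf F(\mathcal K)=\{a\}$.
- Suppose that $a<b$, and let $c\in(a,b)$. The sequence $\{\mathsf F(\theta^t)\}$ is infinitely often below $c$ and infinitely often above it, so $\mathsf F(\theta^t)\le c<\mathsf F(\theta^{t+1})$ for infinitely many $t$. A cluster point $(\theta,\upsilon,\tau)$ along these times satisfies $\mathsf F(\theta)\le c\le\mathsf F(\tau)$. By (3), $\mathsf F(\theta)=c=\mathsf F(\tau)$, and so $c\in\mathsf F(\mathcal K)$. As $\mathsf F(\mathcal K)$ is closed, it contains $[a,b]$.

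In both cases $[a,b]\subset\mathsf F(\mathcal L^+)$. The bounded sequence $\{\mathsf F(\theta^t)\}$ converges to $[a,b]$, and hence to the connected component of $\mathsf F(\mathcal L^+)$ that contains this interval.

**Proof of Item iii.** If $\mathsf F(\mathcal L^+)$ has empty interior, Item ii forces $a=b=:\mathsf F^\star$. By the first case above, all cluster points of $\{\theta^t\}$ lie in $\{\theta\in\mathcal L^+:\mathsf F(\theta)=\mathsf F^\star\}$. Since $\mathbb T$ is compact, the sequence converges to this set. $\square$

## 5 Conclusion

The convergence of `SAM2` follows from two facts. Its limiting transitions are exact MM steps, and the objective can cross a level upwards infinitely often only if that level is the value of a fixed point. Neither fact requires a uniform approximation of the majorizers or a single-valued MM map, which is why the proof is short and why uniqueness of the minimizers can be dropped. Like the original theorem, the result is asymptotic and is confined to compact sets $\mathbb T$ and $\mathbb U$.
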